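# The Variance Cost of Unbiased First-Order Randomized Smoothing under Small Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging gradients estimates a Gaussian-smoothed gradient with dimension-free variance, but the result is biased when the objective has jumps. Recent estimators remove this bias with function values. We determine, up to an iterated logarithm, how much variance the removal must cost. Consider sums of a smooth function on $\mathbb R^n$ with gradient of size $L$ and a piecewise-constant function of size $\delta$. Sizes are Gaussian $L^4$ norms, and neither higher derivatives nor the number of pieces are restricted. For smoothing radius $\sigma$, a budget of $4\le N\le e^{cn}$ adaptive value-and-gradient queries, and $0<\delta\le L\sigma/N$, the minimax variance of an unbiased estimator is within a factor $O(\log k)$ of

$$\frac{nL^2}{N\,\min\{n,\;N,\;k\log N\}},\qquad k=\log\frac{L\sigma}{\delta}.$$

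On this class, gradients therefore improve the zeroth-order variance $nL^2/N$ only by logarithmic factors. The lower bound also covers estimators whose bias is a small constant fraction of the worst-case bias of gradient averaging. The upper bound comes from a new non-adaptive estimator that measures jumps on a random low-dimensional sphere of random radius.

## 1 Introduction

Differentiable simulators return gradients along with function values, and randomized smoothing turns these outputs into search directions for nonsmooth problems. Averaging $N$ gradients of size $L$ gives variance at most $L^2/N$ in any dimension $n$, whereas the score-function estimator has variance of order $nL^2/N$. The average of gradients, however, ignores jumps and is biased in their presence [Suh et al., 2022].

Several remedies exist. Lee et al. [2018] sample the discontinuity surfaces when these are known. Suh et al. [2022] and Onoda et al. [2026] mix the two estimators or switch between them. Scheffler et al. [2026] introduce CFoBG, which is exactly unbiased and needs no knowledge of the surfaces. For a fixed function, at a point away from its discontinuities, its variance is $O(\sigma^4/N)$ as $\sigma\to0$. They note that it deteriorates with the dimension, and they ask for lower bounds at a discontinuity.

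We ask whether any estimator can correct for jumps while keeping the dimension-free variance of gradient averaging. The most favorable case is that of very small jumps, such as those caused by solver tolerances or rounding [Moré and Wild, 2011]. The function is then almost continuous, so one might expect the correction to be almost free.

It is not. Theorem 1 shows that, in the worst case over the class above, the gain over zeroth-order variance is at most of order $k\log N\log k$. The gain is also at most of order $N$, however small $\delta>0$ is. Theorem 2 attains the first limit up to a factor $O(\log^2k)$, and the second up to a constant when $N\le n$ and $\delta$ is small enough. The worst-case gain of CFoBG is bounded by a constant.

Earlier lower bounds for zeroth-order methods [Duchi et al., 2015, Alabdulkareem and Honorio, 2020] concern stochastic value oracles without gradients. Parmas and Sugiyama [2021] characterize unbiased single-sample estimators that are linear in the value and gradient. Our lower bound allows exact values and gradients, adaptive queries and nonlinear processing. Our estimator builds on the principle that a function with controlled gradient is nearly polynomial at most scales [Dorronsoro, 1985, Hytönen and Naor, 2016]. It also uses two-radius smoothing [Duchi et al., 2015] and fitted Stein control variates [Oates et al., 2017]. Ma and Huang [2025] randomize the radius for a different purpose, to remove finite-difference bias.

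Section 2 sets up the model. Section 3 presents the two theorems, and Section 4 applies them to existing estimators. All proofs of the theorems are in Appendices A and B.

## 2 Background

### 2.1 Randomized smoothing with small jumps

Fix $x\in\mathbb R^n$ and $\omega\sim p=\mathcal N(0,\sigma^2I_n)$. The smoothed function is $f_p(x)=\mathbb E f(x+\omega)$, and the target is

$$\nabla f_p(x)=\sigma^{-2}\,\mathbb E[\omega f(x+\omega)]. \tag{1}$$

Write $\|v\|_{L^q}$ for the $L^q$ norm of $\|v(x+\omega)\|$. For $q\in\{4,\infty\}$, let

$$\mathcal F_q(L,\delta)=\{\,g+h:\ g\in\mathcal C^\infty,\ \|\nabla g\|_{L^q}\le L,\ \ h\text{ piecewise constant},\ \|h\|_{L^q}\le\delta\,\}.$$

A piecewise-constant function takes finitely many values and is locally constant off finitely many hypersurfaces. Thus $\mathcal F_\infty\subset\mathcal F_4$ consists of smooth $L$-Lipschitz functions plus steps bounded by $\delta$.

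A query at $y$ returns $f(y)$ and the classical gradient $\nabla f(y)=\nabla g(y)$. An *$N$-query estimator* $\widehat G$ chooses each query, and its output, as a measurable function of a random seed and the earlier answers. Its bias is $\|\mathbb E\widehat G-\nabla f_p(x)\|$, and its variance is $\mathbb E\|\widehat G-\mathbb E\widehat G\|^2$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 Bundled gradients

The first-order bundled gradient (FoBG) averages $\nabla f(x+\omega_t)$. On $\mathcal F_4(L,\delta)$ its variance is at most $L^2/N$. Its bias is $\|\nabla h_p(x)\|\le\delta/\sigma$, and a single step attains $\sqrt{2/\pi}\,\delta/\sigma$.

The zeroth-order bundled gradient (ZoBG) samples (1) in antithetic pairs $\pm\omega_t$. CFoBG adds to the antithetic FoBG the mean over pairs of

$$\frac{\omega_t}{2\sigma^2}\big(f(x+\omega_t)-f(x-\omega_t)-2\omega_t^\top\widehat g_{-t}\big), \tag{2}$$

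where $\widehat g_{-t}$ averages the gradients of the other pairs. ZoBG and CFoBG are unbiased.

## 3 Method

Throughout, $N\ge4$ and $0<\delta\le L\sigma/N$. We set

$$k=\log\frac{L\sigma}{\delta}\ge\log N,\qquad \Gamma_\pm=\min\{n,\ N,\ k\log N\,(\log k)^{\pm1}\}.$$

### 3.1 A lower bound for all estimators

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $4\le N\le e^{cn}$, $0<\delta\le L\sigma/N$ and every $N$-query estimator $\widehat G$.*

1. *If $\widehat G$ has bias at most $c\delta/\sigma$ on $\mathcal F_4(L,\delta)$, then*
$$\sup_{f\in\mathcal F_4(L,\delta)}\operatorname{Var}(\widehat G)\ \ge\ c\,\frac{nL^2}{N\Gamma_+}.$$
2. *If $\widehat G$ is unbiased on $\mathcal F_\infty(L,\delta)$, then*
$$\sup_{f\in\mathcal F_\infty(L,\delta)}\operatorname{Var}(\widehat G)\ \ge\ c\,\frac{nL^2}{Nk\Gamma_+}.$$

**The hard instance.** A fine staircase can change $\nabla f_p(x)$ in any of $n$ directions without changing any observed gradient. A nearly unbiased estimator must respond to this change through function values alone. We hide the staircase under a random smooth function that oscillates at about $k$ dyadic scales, each with slope about $L/\sqrt k$. Random jumps mask all finer scales.

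The central step is Lemma 2. At any $N$ points, a small change of this random background reproduces all the answers that the staircase would give. This limits the information that adaptive queries can collect, and a Bayesian Cramér–Rao argument [Gill and Levit, 1995] gives the bound.

### 3.2 *MFoBG* estimator

We now define the Multiscale First-order Bundled Gradient (*MFoBG*). Let

$$B=\lfloor N/4\rfloor,\qquad d=\min\{n,\,N-1,\,\lceil k^2\rceil\},\qquad D=\Big\lfloor\frac{\log N}{\log(d+1)}\Big\rfloor .$$

**A random sphere.** Draw $r$ uniformly from $\{2^{-j}:1\le j\le\lceil k/2\rceil\}$. Draw $Y_0\in\mathbb R^n$ and $Y\in\mathbb R^{n\times d}$ with standard Gaussian entries. All draws are independent. For $z\in\mathbb S^{d-1}$, put

$$X(z)=\sqrt{1-r^2}\,Y_0+rYz,\qquad F(z)=f(x+\sigma X(z)).$$

Each $X(z)$ is standard Gaussian. One query gives $F(z)$ and the classical tangential gradient

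$$\nabla_SF(z)=\sigma r\,(I-zz^\top)Y^\top\nabla f(x+\sigma X(z)).$$

**A polynomial fitted from gradients.** Let $\{\phi_\alpha\}$ be an orthonormal basis of spherical harmonics of degrees $1,\dots,D$, for the uniform probability measure. Let $\Lambda_\alpha\ge d-1$ be their Laplace eigenvalues. With $z'_1,\dots,z'_B$ uniform on the sphere, set

$$\widehat P=\sum_\alpha\frac{\phi_\alpha}{\Lambda_\alpha}\cdot\frac1B\sum_{t=1}^B\langle\nabla_SF(z_t'),\nabla_S\phi_\alpha(z_t')\rangle. \tag{3}$$

**The correction.** Define $\mathcal AH(z)=zH(z)-\nabla_SH(z)/(d-1)$. With fresh uniform $z_t$ and fresh $\omega_t\sim p$, the estimator is

$$\widehat G=\frac1B\sum_{t=1}^B\nabla f(x+\omega_t)+\frac{Y\widehat J}{\sigma r},\qquad \widehat J=\frac1{2B}\sum_{t=1}^B\sum_\pm\mathcal A(F-\widehat P)(\pm z_t). \tag{4}$$

It is linear in $f$ and uses $4B\le N$ non-adaptive queries. It depends on $L$ and $\delta$ only through $k$.

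**Theorem 2.** *Let $n\ge2$, $N\ge4$ and $0<\delta\le L\sigma/N$. MFoBG is unbiased for every almost everywhere differentiable $f$ with $f,\nabla f\in L^2$, whatever the size of its jumps. Moreover,*

$$\sup_{f\in\mathcal F_4(L,\delta)}\operatorname{Var}(\widehat G)\ \le\ C\,\frac{nL^2}{N\Gamma_-}.$$

### 3.3 Further analysis

The following statements concern $\mathcal F_4$, under the assumptions of Theorem 1.

**Behavior as $\delta\to0$.** When $k\ge\min\{n,N\}$, both $\Gamma_+$ and $\Gamma_-$ have order $\min\{n,N\}$. The minimax variance of unbiased estimators is then

$$\Theta\Big(\frac{L^2}{N}+\frac{nL^2}{N^2}\Big).$$

At $\delta=0$, FoBG is unbiased with variance at most $L^2/N$. For $N\ll n$, admitting jumps of any positive size thus multiplies the minimax variance by at least a constant times $n/N$.

**Recovering the first-order rate.** An unbiased estimator with variance $O(L^2/N)$ requires both $N=\Omega(n)$ and $k\log k=\Omega(n/\log N)$. With a budget polynomial in $n$, the jumps must be as small as $L\sigma\exp(-\Omega(n/\log^2n))$.

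## 4 Consequences for differentiable simulation

**CFoBG.** Take $x=0$, $\sigma=1$ and $f(y)=\sin y_1$, which belongs to $\mathcal F_\infty(1,\delta)$ for all $\delta$. For $i\ge2$, coordinate $i$ of (2) is $\omega_{t,i}(\sin\omega_{t,1}-\omega_{t,1}\widehat g_{-t,1})$. These terms are centered and uncorrelated. Since $\widehat g_{-t}$ is independent of $\omega_t$, each has variance at least

$$\min_a\mathbb E(\sin\omega_{t,1}-a\,\omega_{t,1})^2=\tfrac12(1-e^{-2})-e^{-1}>0.06.$$

With $N/2$ pairs, CFoBG therefore has variance at least $0.12\,(n-1)/N$. The same holds for ZoBG. MFoBG improves on both, in the worst case over $\mathcal F_4$, by a factor $\Omega(\Gamma_-)$.

**Mixing and switching.** Data-dependent weights and discontinuity tests [Suh et al., 2022, Onoda et al., 2026] fall under Theorem 1. On $\mathcal F_4(L,\delta)$, such a scheme either retains a constant fraction of the worst-case bias of FoBG, or has worst-case variance at least $cnL^2/(N\Gamma_+)$.

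**Numerical precision.** If $\delta$ models a solver tolerance, then $k$ is proportional to the number of accurate digits. Until it saturates at $\min\{n,N\}$, the best guaranteed variance reduction is essentially linear in that number.

## 5 Conclusion

For smooth functions with small jumps, when only the size of the gradient is controlled, unbiasedness costs nearly the whole dimensional advantage of first-order smoothing. The advantage that remains is about $\min\{n,N,\log(L\sigma/\delta)\log N\}$, and MFoBG attains it up to an iterated logarithm.

**Limitations and future work.** Our bounds differ by a factor of up to $O(\log^2k)$ on $\mathcal F_4$, and by a further factor $k$ on $\mathcal F_\infty$. The hard instances have many jumps and large higher derivatives. They therefore do not conflict with the small-$\sigma$ analysis of Scheffler et al. [2026], and they do not address its single-surface regime. We have not optimized constants or tested MFoBG on a simulator.

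## A Proofs for Section 3.1

**Setting.** By a change of variables, $x=0$ and $\sigma=1$. Put $\varepsilon=e^{-k}\le1/N$. Taking $c$ small, we may assume that $N\le e^{n/400}$ and that $n$ exceeds any given absolute constant. We may also assume that the estimator always queries exactly $N$ distinct points, by reusing old answers and adding dummy queries. Below, $X$ is standard Gaussian in $\mathbb R^n$, and $\partial v$ is the Jacobian of $v$.

**The random smooth function.** Let $\Phi$ be the standard normal distribution function, and define

$$\psi(y)=n^{-1/2}\big(\sin\Phi(y_i),\ \cos\Phi(y_i)\big)_{i\le n}\in\mathbb R^{2n}.$$

This is a unit vector with positive entries. Let $u(y)\in\mathbb R^n$ collect its sine coordinates. Put $\psi_m=\psi^{\otimes m}$ and $\rho(y,y')=\|\psi(y)-\psi(y')\|$. From $\psi^\top\partial\psi=0$, $\|\partial\psi\|_{\rm op}\le n^{-1/2}$ and $\langle\psi(y),\psi(y')\rangle=1-\rho(y,y')^2/2$, we get

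$$\|\partial\psi_m\|_{\rm op}\le\sqrt{m/n},\quad \|\psi_m(y)-\psi_m(y')\|\le\sqrt m\,\rho(y,y'),\quad \langle\psi_m(y),\psi_m(y')\rangle\le e^{-m\rho(y,y')^2/2}. \tag{5}$$

Set $\lambda=\lceil100\log N\rceil\le n$, $K=\lceil k/\log2\rceil$, $r_j=2^{-j}$ and $m_j=\lambda4^j$. Define

$$\varphi=\frac{\psi_{2\lambda+1}}{\sqrt{2\lambda+1}}\ \oplus\ \bigoplus_{j=0}^K\frac{\psi_{2m_j}}{\sqrt{2m_j(K+1)}},\qquad g_\xi(y)=\langle\xi,\varphi(y)\rangle,$$

where $\xi$ is a standard Gaussian vector of the matching finite dimension.

**Lemma 1.** *We have $\mathbb E\|\nabla g_\xi\|_{L^4}\le C$, $\ \mathbb E\|\nabla g_\xi\|_{L^\infty}\le C\sqrt k$, and $\mathbb E\|\nabla(g_\xi)_p(0)\|^2\le2\sqrt n/N^2$.*

*Proof.* By (5), $\nabla g_\xi(y)$ is centered Gaussian with covariance at most $(2/n)I$. This gives the first bound.

For the second, write $g_\xi(y)=G(\Phi(y_1),\dots,\Phi(y_n))$, where $G$ is a trigonometric polynomial of total degree at most $m=2m_K$. Since $\Phi'\le1$, it suffices to bound $\sup\|\nabla G\|$. Bernstein's inequality along lines gives $|P(t)-P(t')|\le m\|t-t'\|_\infty\sup|P|$ for every trigonometric polynomial $P$ of this degree. Hence

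$$\sup\|\nabla G\|\le4\max_{t,v}|\langle v,\nabla G(t)\rangle|,$$

where $t$ ranges over a grid of $(Cm)^n$ points and $v$ over a $\frac12$-net of the unit sphere of size at most $5^n$. These Gaussian variables have variance at most $2/n$. Their expected maximum is at most $C\sqrt{\log(Cm)}\le C\sqrt k$.

For the third, let $X'$ be an independent copy of $X$, and put $\Theta=\langle\psi(X),\psi(X')\rangle$. Since $0\le\langle\varphi(X),\varphi(X')\rangle\le\Theta^{2\lambda}$,

$$\mathbb E\|\nabla(g_\xi)_p(0)\|^2=\mathbb E\big[\langle X,X'\rangle\langle\varphi(X),\varphi(X')\rangle\big]\le\sqrt{n\,\mathbb E\Theta^{4\lambda}}.$$

The variable $\Theta$ averages $n$ independent terms in $[\frac12,1]$, each with mean $2(1-\cos1)<0.92$. Hoeffding's inequality gives $\mathbb P(\Theta>0.96)\le e^{-n/100}$. The right side is thus at most $\sqrt n\,(0.96^{2\lambda}+e^{-n/200})\le2\sqrt n/N^2$. □

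**Imitating a staircase.** A staircase approximation of $u$ has nearly the values of $u$ and zero derivative. The next lemma reproduces such data at any $N$ points.

**Lemma 2.** *For every set $S$ of $N$ points, there is a matrix $W$ with $n$ rows such that*

$$\operatorname{cost}(W):=\|W\|_F^2+\sum_{y\in S}\Big(\frac{\lambda}{\varepsilon^2}\|u(y)-W\varphi(y)\|^2+n\|W\partial\varphi(y)\|_F^2\Big)\le CN\Gamma_+.$$

*Proof. Step 1: cost $CN\min\{n,N\}$.* Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_{\lambda+1}(y):y\in S\}$. Define $\Psi:\mathbb R^n\to\mathbb R^{2n}$ by

$$\langle w,\Psi(y)\rangle=\langle w\otimes\psi_\lambda(y),\ \Pi\psi_{\lambda+1}(y)\rangle .$$

Then $\Psi=\psi$ on $S$. Moreover, $\Psi$ is a linear image of $\psi_{2\lambda+1}$ by a matrix of squared Frobenius norm $\|\Pi\|_F^2\le N$. At $y\in S$, the derivative of the left factor contributes zero, because $\psi_\lambda^\top\partial\psi_\lambda=0$. Therefore

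$$w^\top\partial\Psi(y)=\big(\Pi(w\otimes\psi_\lambda(y))\big)^\top\partial\psi_{\lambda+1}(y).$$

It follows that $\partial\Psi(y)$ has rank at most $\min\{n,N\}$. The expression vanishes for $w=\psi(y)$. For a unit vector $w\perp\psi(y)$, the symmetrization of $w\otimes\psi_\lambda(y)$ has norm $(\lambda+1)^{-1/2}$, and the range of $\Pi$ consists of symmetric tensors. With (5), this gives $\|\partial\Psi(y)\|_{\rm op}\le n^{-1/2}$.

Let $W\varphi$ be the sine coordinates of $\Psi$, using only the first block of $\varphi$. Then

$$\operatorname{cost}(W)\le(2\lambda+1)N+N\min\{n,N\}\le CN\min\{n,N\}.$$

It remains to achieve cost $CNk\lambda\log k$. We may assume $k\le N$, since otherwise Step 1 suffices. Then $K+1\le2N$.

*Step 2: reduction to an approximation.* For $F:S\to\mathbb R^n$, let $\|F\|_{BL}$ be the larger of $\max\|F\|$ and the Lipschitz constant of $F$ for $\rho$. We will show that if $\|F\|_{BL}\le1$, then $F=W\varphi+e+\Delta$ on $S$, with

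$$\|e\|_{BL}\le\tfrac12,\quad\max_S\|\Delta\|\le3\varepsilon,\quad\max_S\sqrt n\,\|W\partial\varphi\|_F\le7\sqrt\lambda,\quad\|W\|_F^2\le CNk\lambda\log k. \tag{6}$$

Apply this to $F=u$, then to $2e$, and so on. Summing the geometric series eliminates $e$ and at most doubles the norms of $\Delta$, $W\partial\varphi$ and $W$. This gives the required cost.

*Step 3: a chain of decoders.* Order $S$ by farthest-first traversal [Gonzalez, 1985]: each point is as far as possible from its predecessors. Let $\ell(y)$ be that distance, with $\ell=\infty$ for the first point. The sets $S(r)=\{y:\ell(y)>r\}$ are nested, have pairwise distances greater than $r$, and cover $S$ within distance $r$.

The squared entries of $\psi(y)$ form a probability distribution on $\{1,\dots,2n\}$. Let $\mathbb P_y$ be the law of an i.i.d. sequence from it. The law of its first $m$ terms is given by the squared entries of $\psi_m(y)$.

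Let $\hat y_j\in S$ maximize the likelihood of the first $m_j$ terms, and let $z_j$ be a point of $S(r_j)$ nearest to $\hat y_j$. For $y,y'\in S$, on the event $\hat y_j=y'$ the likelihood under $y$ is at most the geometric mean of the two likelihoods. Hence

$$\mathbb P_y(\hat y_j=y')\le\langle\psi_{m_j}(y),\psi_{m_j}(y')\rangle\le e^{-m_j\rho(y,y')^2/2}.$$

Fix $y\in S$. Put $\eta_j=\rho(\hat y_j,y)\,\mathbf 1\{\rho(\hat y_j,y)>r_j\}$ and $\tau=N^{-24}$. The function $t^2e^{-m_jt^2/2}$ decreases for $t\ge r_j$, and $Ne^{-\lambda/2}\le\tau^2$. Thus

$$\mathbb P_y(\eta_j>0)\le\tau^2,\qquad\mathbb E_y\eta_j^2\le r_j^2\tau^2,\qquad\rho(z_j,y)\le2r_j+\eta_j. \tag{7}$$

Let $a_0=F(z_0)$ and $a_j=F(z_j)-F(z_{j-1})$ for $j\ge1$. Truncate them to $b_j=a_j\mathbf 1\{\|a_j\|\le6r_j\}$, so that $b_0=a_0$. For $j\ge1$, we have $\|a_j\|\le6r_j+\eta_j+\eta_{j-1}$, and $\eta_j+\eta_{j-1}$ is either zero or larger than $r_j$. Hence $\|a_j-b_j\|\le7(\eta_j+\eta_{j-1})$, and

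$$\big(\mathbb E_y\|a_j-b_j\|^2\big)^{1/2}\le21r_j\tau. \tag{8}$$

*Step 4: counting the points that matter at each scale.* For $j\ge1$, call $y\in S$ *active* if two points of $S(r_j)$ lie within $4r_j$ of it. If $y$ is inactive and $\eta_j=\eta_{j-1}=0$, then $z_j=z_{j-1}$. So $\mathbb P_y(b_j\ne0)\le2\tau^2$ for inactive $y$.

Put $\alpha=1/(48\lambda(K+1))$. Let $S_0=S$. For $j\ge1$, let $S_j$ consist of the points of $S(\alpha r_j)$ within $\alpha r_j$ of an active point.

If $z\in S_j$ has $\ell(z)>10r_j$, another point $z'\in S(r_j)$ lies within $5r_j$ of $z$. By separation of $S(10r_j)$, we have $\ell(z')\le10r_j$, and the map $z\mapsto z'$ is injective. Therefore $|S_j|\le2\,\#\{y:\alpha r_j<\ell(y)\le10r_j\}$. Each $y$ is counted at no more than $1+\log_2(10/\alpha)$ scales. Since $\lambda,K\le Ck$,

$$\sum_{j=0}^K|S_j|\le CN\log k. \tag{9}$$

*Step 5: low-rank compression.* We view expectations as quadratic forms in $\psi_{m_j}$ and use low rank to control Frobenius norms. This device is familiar in quantum information; see Coles et al. [2019].

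In the space containing $\psi_{m_j}$, let $I_j$ be the coordinate projection onto the outcomes where $b_j\ne0$. Let $Q_j$ project orthogonally onto the span of $\{I_j\psi_{m_j}(z):z\in S_j\}$. Then $R_j=I_j-Q_j$ is an orthogonal projection that annihilates $\psi_{m_j}(z)$ for $z\in S_j$. Using (5) for active points and Step 4 for inactive ones,

$$\|R_j\psi_{m_j}(y)\|\le\alpha\sqrt\lambda+\sqrt2\,\tau\qquad(y\in S). \tag{10}$$

Let $B_{ji}$ be the diagonal matrix listing coordinate $i$ of $b_j$, and put

$$H_{ji}=B_{ji}-R_jB_{ji}R_j=Q_jB_{ji}+R_jB_{ji}Q_j.$$

The last two terms are orthogonal, so $\sum_i\|H_{ji}\|_F^2\le2\sum_i\|B_{ji}Q_j\|_F^2\le72r_j^2|S_j|$. Define $W$ blockwise by

$$(W\varphi)_i=\sum_j\langle H_{ji},\psi_{2m_j}\rangle=\sum_j\psi_{m_j}^\top H_{ji}\psi_{m_j}.$$

Then $\|W\|_F^2\le144\lambda(K+1)\sum_j|S_j|$. With (9), this is the last bound in (6).

*Step 6: the errors.* For an $\mathbb R^n$-valued function $b$ of the outcome $\iota$, write $b[v]=\sum_\iota b(\iota)v_\iota^2$ and $|b|_v^2=\sum_\iota\|b(\iota)\|^2v_\iota^2$. Cauchy–Schwarz and the chain rule give

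$$\|b[v]\|\le\|v\|\,|b|_v,\quad\|b[v]-b[v']\|\le\|v-v'\|\,(|b|_v+|b|_{v'}),\quad\|\partial(b[v])\|_F\le2\|\partial v\|_{\rm op}|b|_v. \tag{11}$$

Telescoping shows that $\mathbb E_yF(z_K)=W\varphi(y)+e(y)$ for all $y\in\mathbb R^n$, where

$$e=\sum_{j=0}^K\Big((a_j-b_j)[\psi_{m_j}]+b_j[R_j\psi_{m_j}]\Big).$$

At points of $S$, (8) and (10) give

$$|a_j-b_j|_{\psi_{m_j}}+|b_j|_{R_j\psi_{m_j}}\le r_j(30\tau+6\alpha\sqrt\lambda).$$

Now use (5), (11) and $r_j\sqrt{m_j}=\sqrt\lambda$. Both $\|e\|_{BL}$ and $\max_S\sqrt n\|\partial e\|_F$ are at most

$$2(K+1)\sqrt\lambda\,(30\tau+6\alpha\sqrt\lambda)\le120\sqrt\lambda\,N^{-23}+\tfrac14\le\tfrac12.$$

Finally, let $\Delta(y)=F(y)-\mathbb E_yF(z_K)$. By (7), $\mathbb E_y\|F(z_K)-F(y)\|^2\le9r_K^2$, so $\|\Delta(y)\|\le3\varepsilon$. Apply (11) with $b=F(z_K)-F(y)$, holding $F(y)$ fixed. The Jacobian of $y'\mapsto\mathbb E_{y'}F(z_K)$ at $y$ then has Frobenius norm at most $6\sqrt{\lambda/n}$. Subtracting $\partial e$ gives the third bound in (6). □

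**From jumps to noise.** Let $\pi_0(t)=\min\{1,(1-t)_+\}$. For $\zeta=(\zeta^0,\zeta')\in\mathbb R\times\mathbb R^n$, put

$$\chi_1(\zeta)=\pi_0(|\zeta^0|-\sqrt\lambda)\ \pi_0(\|\zeta'\|-\sqrt n-\sqrt\lambda).$$

Let $\nu$ be the standard Gaussian law reweighted by $\chi_1^2$. Under $\nu$, the two components are independent, $|\zeta^0|\le2\sqrt\lambda$, and $\|\zeta'\|\le3\sqrt n$. The *noisy oracle* with parameters $(g,\theta)$ answers query number $t$, at $y$, by

$$\Big(g(y)+\langle\theta,u(y)\rangle+\varepsilon\lambda^{-1/2}\zeta_t^0,\ \ \nabla g(y)+n^{-1/2}\zeta_t'\Big), \tag{12}$$

with independent $\zeta_t\sim\nu$. The smoothed gradient of $g+\langle\theta,u\rangle$ is

$$T(g,\theta)=\nabla g_p(0)+\kappa\,\theta/\sqrt n,\qquad\kappa=\mathbb E[X_1\sin\Phi(X_1)]\in(0,1).$$

**Lemma 3.** *Suppose $\widehat G$ has bias at most $\beta$ and variance at most $V<\infty$ on $\mathcal F_q(L,\delta)$. Let $g$ be smooth, with $\|\nabla g\|_{L^q}\le L-4$ and $\|\langle\theta,u\rangle\|_{L^q}\le\delta-3\varepsilon$. Then, under the noisy oracle,*

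$$\|\mathbb E\widehat G-T(g,\theta)\|\le\beta,\qquad\mathbb E\|\widehat G-T(g,\theta)\|^2\le V+\beta^2.$$

*Proof.* We let an integer $M$ tend to infinity, with everything else fixed. Take a uniformly shifted grid of cubes of side $1/M$, and keep the cubes $Q\subset[-M,M]^n$. Denote their centers by $y_Q$, and draw independent $\zeta_Q\sim\nu$.

Let the $\phi_Q$ be translates of a smooth $[0,1]$-valued function, supported inside $Q$ and equal to one on the concentric cube of relative side $1-1/M$. Let $w$ be a smooth periodic function with an independent uniform phase, such that $|w'|\le1$, with equality on a fraction $1-1/M$ of each period. Define

$$\tilde g(y)=n^{-1/2}\sum_Q\phi_Q(y)\sum_i\zeta'_{Q,i}\,w(y_i),\qquad h=\sum_Q\mathbf 1_Q\big(\langle\theta,u(y_Q)\rangle+\varepsilon\lambda^{-1/2}\zeta_Q^0\big).$$

By shrinking the period and amplitude of $w$ together, we ensure $|\tilde g|\le1/M$ and $\|\nabla\tilde g\|\le4$. For large $M$, every realization of $f^M=g+\tilde g+h$ then lies in $\mathcal F_q(L,\delta)$.

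By (1), $\nabla(f^M)_p(0)\to T(g,\theta)$ in mean square. Indeed, $\tilde g\to0$ uniformly, and the staircase converges boundedly to $\langle\theta,u\rangle$. The independent centered jumps contribute a second moment of at most $4\varepsilon^2\sum_Q\|\mathbb E[X\mathbf 1_Q(X)]\|^2$, which tends to zero.

Condition on the shift and phase. Call a list of queries *generic* if they lie in distinct kept cubes, in the interior of $\{\phi_Q=1\}$, and have $|w'(y_i)|=1$ for all $i$. While the queries are generic, each answer involves a fresh $\zeta_Q$. Its gradient has exactly the law in (12), since $\nu$ is invariant under sign changes. Given the gradient, its value has the law in (12) translated by $O(1/M)$. As $\zeta^0$ has a density, the two conditional laws differ by $o(1)$ in total variation, uniformly.

Under the noisy oracle, the queries are distinct and independent of the shift and phase. They are therefore generic with probability tending to one. Coupling one query at a time shows that the law of $\widehat G$ on the random function $f^M$ converges in total variation to its law under (12).

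On $f^M$, the error $\widehat G-\nabla(f^M)_p(0)$ has mean of norm at most $\beta$ and second moment at most $V+\beta^2$. Uniform integrability gives the first claim, and Fatou's lemma gives the second. □

*Proof of Theorem 1.* Let $V$ and $\beta$ be the worst-case variance and bias. We may assume $V<\infty$. For $q=4$, put $\mu=C$ and $s=\varepsilon$. For $q=\infty$, put $\mu=C\sqrt k$ and $s=\varepsilon/\sqrt n$. In both cases, $\mu\ge1$ is the bound from Lemma 1.

Rescale function values so that $L=10\mu$; then $\delta=\varepsilon L\ge10\varepsilon$. For small $c$, the hypothesis gives $\beta\le\kappa s/24$ in both cases.

*Step 1: a prior with a cutoff.* Let $\Xi=(\vartheta,\xi,\zeta_1,\dots,\zeta_N)$ be standard Gaussian, with $\vartheta\in\mathbb R^n$. Run the estimator on the answers (12), with $g=g_\xi$, $\theta=s\vartheta$ and these Gaussian $\zeta_t$. The seminorm

$$\mathsf n(\vartheta,\xi)=\|\nabla g_\xi\|_{L^q}/\mu+\|\langle s\vartheta,u\rangle\|_{L^q}/\varepsilon$$

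has mean at most 3. Any linear form dominated by $\mathsf n$ therefore has norm at most $3\sqrt{\pi/2}<4$, so $\mathsf n$ is 4-Lipschitz. Hence $\chi_0=(1-\mathsf n/6)_+$ is 1-Lipschitz, and $\mathbb E\chi_0^2\ge1/4$. Lemma 3 applies wherever $\chi_0>0$.

Put $\chi=\chi_0\prod_t\chi_1(\zeta_t)$. Gaussian concentration gives $\mathbb P(\chi_1\ne1)\le3N^{-50}$. Consequently $Z=(\mathbb E\chi_1^2)^N$ lies in $[\frac12,1]$, and $\mathbb E\|\nabla\chi\|^2\le2$. Let $U$ be the matrix with $U\Xi=\vartheta$, and set

$$\Sigma=\chi^2\Xi-\nabla(\chi^2).$$

*Step 2: the estimator responds to $\vartheta$.* Integrating over the seed and the $\zeta_t$ with weight $\prod_t\chi_1(\zeta_t)^2$ gives $Z$ times an expectation under the noisy oracle. Lemma 3 and Gaussian integration by parts in $\vartheta$ then yield

$$\mathbb E\langle\widehat G,U\Sigma\rangle\ge Z\big(\kappa s\sqrt n\,\mathbb E\chi_0^2-\beta(\sqrt n+2)\big)\ge\kappa s\sqrt n/16. \tag{13}$$

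Lemmas 1 and 3, together with $\beta\le s\le1/N$, also give

$$\mathbb E\big[\chi^2\|\widehat G\|^2\big]\le2(V+\beta^2)+2\,\mathbb E\|T(g_\xi,s\vartheta)\|^2\le2V+8\sqrt n/N^2. \tag{14}$$

*Step 3: the queries reveal little about $\vartheta$.* Each answer consists of linear forms in $\Xi$, determined by the seed and earlier answers. Let $P$ be the orthogonal projection onto the span of all these forms. By induction on the queries, given the seed and all answers, $P$ and $P\Xi$ are known and $(I-P)\Xi$ is standard Gaussian on $\ker P$.

Integration by parts on $\ker P$ shows that $(I-P)\Sigma$ has conditional mean zero. Also, $n=\mathbb E\|UP\Xi\|^2+\mathbb E\|U(I-P)\|_F^2$, so $\mathbb E\|UP\Xi\|^2=\mathbb E\|UP\|_F^2$. By Cauchy–Schwarz,

$$\mathbb E\langle\widehat G,U\Sigma\rangle=\mathbb E\big\langle\chi\widehat G,\ UP(\chi\Xi-2\nabla\chi)\big\rangle\le4\big(\mathbb E[\chi^2\|\widehat G\|^2]\big)^{1/2}\sup\|UP\|_F. \tag{15}$$

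Given the queries $y_1,\dots,y_N$, take $W$ from Lemma 2. At these points, the vector $\Xi=U^\top e_i$ produces the answers $(s\,u_i(y_t),0)$. So does the vector $v_i$ with components

$$\vartheta=0,\quad\xi=sW^\top e_i,\quad\zeta_t^0=\frac{s\sqrt\lambda}{\varepsilon}(u-W\varphi)_i(y_t),\quad\zeta_t'=-s\sqrt n\,\partial\varphi(y_t)^\top W^\top e_i.$$

Thus $PU^\top e_i=Pv_i$, and

$$\|UP\|_F^2\le\sum_i\|v_i\|^2=s^2\operatorname{cost}(W)\le Cs^2N\Gamma_+. \tag{16}$$

*Step 4: conclusion.* Combining (13)–(16), the factor $s$ cancels, and

$$2V+\frac{8\sqrt n}{N^2}\ge\frac{c'n}{N\Gamma_+}$$

for an absolute constant $c'>0$. Since $\Gamma_+\le N$ and $n$ is large, the second term on the left is at most half the right side. Hence

$$V\ge\frac{c'n}{4N\Gamma_+}=\frac{c'\,nL^2}{400\mu^2N\Gamma_+}.$$

The two values of $\mu$ give the two claims. □

## B Proofs for Section 3.2

**Setting.** Rescale so that $x=0$ and $\sigma=L=1$. Then $\delta=e^{-k}\le1/N$. We write $|\cdot|$ for the $L^2$ norm on $\mathbb S^{d-1}$, and $\Pi$ for the projection onto polynomials of degree at most $D$. The number $M$ of harmonics in (3) satisfies $M\le(d+1)^D\le N\le7B$. Theorem 2 follows from Propositions 1 and 2.

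**Proposition 1** (Unbiasedness)**.** *If $f,\nabla f\in L^2$, then $\mathbb E\widehat G=\nabla f_p(0)$.*

*Proof.* All terms of (4) are integrable by Cauchy–Schwarz. For smooth $H$, integration by parts on the sphere gives $\mathbb E\nabla_SH=(d-1)\mathbb E[zH]$, that is, $\mathbb E\mathcal AH=0$. Since $\widehat P$ is independent of the $z_t$, it does not affect the mean.

Fix $r$ and $z$. Then $\mathbb E[Yz\mid X(z)]=rX(z)$. The matrix $Y(I-zz^\top)Y^\top$ is independent of $X(z)$ and has mean $(d-1)I$. Therefore

$$r^{-1}\mathbb E[Y\mathcal AF(z)]=\mathbb E[Xf(X)]-\mathbb E\nabla f(X).$$

Adding the first term of (4) gives (1). □

For $f=g+h\in\mathcal F_4(1,\delta)$, write $G(z)=g(X(z))$ and $H(z)=h(X(z))$. The next lemma is a Gaussian form of Dorronsoro's estimate, with explicit dependence on the degree.

**Lemma 4.** *We have $\mathbb E\big[r^{-2}|G-\Pi G|^2\big]\le6/(kD)$.*

*Proof.* Let $g=\sum_mg_m$ be the Hermite expansion by degree, so that $\sum_mm\|g_m\|_{L^2}^2=\|\nabla g\|_{L^2}^2\le1$. The orthonormal Hermite polynomials satisfy

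$$\mathsf H_\alpha\big(\sqrt{1-r^2}\,y+rw\big)=\sum_{\beta\le\alpha}\binom\alpha\beta^{1/2}(1-r^2)^{|\alpha-\beta|/2}\,r^{|\beta|}\,\mathsf H_{\alpha-\beta}(y)\,\mathsf H_\beta(w).$$

Keep the terms with $|\beta|\le D$, and substitute $y=Y_0$ and $w=Yz$. The result is a polynomial of degree at most $D$ in $z$. For each $z$, the vectors $Y_0$ and $Yz$ are independent and standard Gaussian. Orthonormality gives

$$\mathbb E\big[\,|G-\Pi G|^2\ \big|\ r\big]\le\sum_m\|g_m\|_{L^2}^2\ \mathbb P\big(\mathrm{Bin}(m,r^2)>D\big).$$

By the second factorial moment, this probability is at most $\min\{1,(mr^2/D)^2\}$. Summing two geometric series,

$$\sum_{j\ge1}4^j\min\{1,(m4^{-j}/D)^2\}\le3m/D.$$

Averaging over the $\lceil k/2\rceil$ radii proves the claim. □

**Proposition 2** (Variance)**.** *On $\mathcal F_4(1,\delta)$, we have $\operatorname{Var}(\widehat G)\le Cn/(N\Gamma_-)$.*

*Proof. Step 1: the fitted polynomial.* Condition on $(r,Y_0,Y)$. The observed tangential gradients are those of $G$. Hence $\mathbb E\widehat P=\Pi G-\bar G$, where $\bar G$ is the spherical mean of $G$.

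Each space of harmonics is invariant under orthogonal maps, so

$$\sum_\alpha\Lambda_\alpha^{-1}\nabla_S\phi_\alpha(z)\nabla_S\phi_\alpha(z)^\top=\frac M{d-1}(I-zz^\top),$$

where the constant is found by integrating the trace. Let $\Delta=\widehat P-\mathbb E\widehat P$. Bounding the variance of each summand in (3) by its second moment gives

$$\mathbb E|\nabla_S\Delta|^2\le\frac{M\,|\nabla_SG|^2}{B(d-1)}\le\frac{7|\nabla_SG|^2}{d-1},\qquad|\Delta|^2\le\frac{|\nabla_S\Delta|^2}{d-1}. \tag{17}$$

*Step 2: the correction on a fixed sphere.* We have $F-\widehat P=\bar G+(G-\Pi G)-\Delta+H$. The constant $\bar G$ cancels in each antithetic pair.

Given $\widehat P$, the mean of $\widehat J$ is $\mathbb E_z[zH(z)]$. Its squared norm is at most $|H|^2/d$, by Bessel's inequality. The variance of $\widehat J$ is at most $B^{-1}|\mathcal A(G-\Pi G-\Delta+H)|^2$, where the classical gradient of $H$ is zero. Use (17), $|\nabla_S(G-\Pi G)|\le|\nabla_SG|$ and $d\le N$ to obtain

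$$\mathcal E:=r^{-2}\,\mathbb E\big[\|\widehat J\|^2\ \big|\ r,Y_0,Y\big]\le\frac C{r^2}\Big(\frac{|G-\Pi G|^2}N+\frac{|\nabla_SG|^2}{Nd^2}+\frac{|H|^2}d\Big).$$

*Step 3: averaging over the sphere and its radius.* Given $r$ and $X(z)$, the vector $\nabla_SG(z)$ is centered Gaussian with covariance $r^2\|\nabla g(X(z))\|^2(I-zz^\top)$. By Jensen's inequality,

$$\mathbb E\big[|\nabla_SG|^4\mid r\big]\le r^4d^2,\qquad\mathbb E\big[|H|^4\mid r\big]\le\delta^4.$$

Moreover $r^{-2}\le4e^k$, so $\delta^2/r^2\le4/N$. The spherical Poincaré inequality gives $|G-\Pi G|^2\le|\nabla_SG|^2/(d-1)$. Together with Lemma 4, these bounds yield

$$\mathbb E\mathcal E\le\frac CN\Big(\frac1{kD}+\frac1d\Big),\qquad(\mathbb E\mathcal E^2)^{1/2}\le\frac CN.$$

*Step 4: conclusion.* Since $d\le n$, the standard Gaussian matrix bound gives $\mathbb P(\|Y\|_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$. Using $\|Y\|_{\rm op}^2\le8n+2(\|Y\|_{\rm op}-2\sqrt n)_+^2$ and Cauchy–Schwarz,

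$$\operatorname{Var}(\widehat G)\le\frac1B+\mathbb E\big[\|Y\|_{\rm op}^2\,\mathcal E\big]\le\frac1B+8n\,\mathbb E\mathcal E+C(\mathbb E\mathcal E^2)^{1/2}\le\frac{Cn}N\Big(\frac1{kD}+\frac1d\Big).$$

Finally, $d+1\le\min\{N,k^2+2\}$ gives $D\ge c\log N/\log k$, and $k\ge\log N$ gives $d\ge c\,\Gamma_-$. Both $kD$ and $d$ are thus at least $c\,\Gamma_-$. □
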